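# Worst-Case Optimal First-Order Rewritings of Frontier-Guarded Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Berger, Lutz and Pieris proved that FO-rewritability of ontology-mediated queries based on frontier-guarded rules and unions of conjunctive queries is 2ExpTime-complete. We strengthen this theorem in three ways. First, within the same time bound one can compute an FO-rewriting and a nonrecursive Datalog rewriting whenever they exist, even if rule bodies and queries contain two-way regular path atoms, which may not serve as guards. Second, we determine the worst-case size of rewritings. It is doubly exponential for first-order logic with equality and for nonrecursive Datalog, triply exponential for positive existential queries, and quadruply exponential for unions of conjunctive queries. The lower bounds use no complexity assumption. Third, these lower bounds and 2ExpTime-hardness already hold for fixed guarded ontologies, with only the conjunctive query varying.

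## 1 Introduction

An *ontology-mediated query* (OMQ) combines a database query with an ontology that supplies knowledge missing from the data. To evaluate it on a relational system, one tries to replace it by an equivalent first-order (FO) query, called a *rewriting*. For ontologies given by guarded or frontier-guarded tuple-generating dependencies (TGDs), a rewriting need not exist.

Barceló et al. [2018] proved that its existence is 2ExpTime-complete for frontier-guarded TGDs and unions of conjunctive queries (UCQs), and ExpTime-complete for guarded TGDs of bounded arity and atomic queries. Their upper bounds rest on the boundedness problem for cost automata [Benedikt et al., 2015]. They give no bound on the size of rewritings and leave efficient construction open. We therefore ask: *How large must rewritings be, and is it harder to find one than to decide that one exists?*

Answers are known for other languages. For atomic queries in Horn description logics, Bienvenu et al. [2013] give tight bounds on UCQ-rewritings, and Hansen et al. [2015] compute nonrecursive Datalog (NDL) rewritings for $\mathcal{EL}$. Gerasimova et al. [2022] prove singly, doubly and triply exponential lower bounds on NDL-, positive existential (PE) and UCQ-rewritings of certain monadic Datalog queries. For arbitrary FO-rewritings in OWL 2 QL, the superpolynomial lower bound of Kikot et al. [2012] assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Kikot et al. [2021] prove 2ExpTime-hardness of FO-rewritability for a fixed *disjunctive* ontology.

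For unions of conjunctive two-way regular path queries (UC2RPQs) without an ontology, rewritability is ExpSpace-complete, with a tight triply exponential bound on UCQ-rewritings [Barceló et al., 2019]. Evaluation of path queries under guarded TGDs is studied by Baget et al. [2026]. Boundedness is decidable for a fixpoint logic that contains both guarded recursion and path queries [Benedikt et al., 2016]. For path atoms, our contribution is thus the optimal bounds rather than decidability.

We establish the following complexities and worst-case sizes. The *body width* bounds the arities and the number of variables and path atoms in each rule body and conjunctive query. It is bounded for guarded TGDs of bounded arity with atomic queries.

| body width | deciding | FO | NDL | PE | UCQ |
|---|---|---|---|---|---|
| unrestricted | 2ExpTime | 2-exp | 2-exp | 3-exp | 4-exp |
| a sufficiently large constant | ExpTime | 1-exp | 1-exp | 2-exp | 3-exp |

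We proceed as follows.

▶ In Section 3 we characterize FO-rewritability by the distance between *two* indispensable facts.

▶ In Section 4 we test this condition with nondeterministic tree automata. Watching only two facts avoids both cost automata and the exponential that Barceló et al. [2018] lose when checking minimality with ordinary automata. It also gives an explicit bound on the height of witnesses.

▶ In Section 5 we turn the height bound into NDL- and FO-rewritings.

▶ In Section 6 we obtain the main result, Theorem 10, together with the lower bounds.

Full proofs are in the appendix.

## 2 Preliminaries

**Databases.** An *instance* $M$ is a set of atoms over *terms* (constants or nulls), and $\mathrm{adom}(M)$ is its set of terms. An $\mathbf S$-*database* is a finite instance over the schema $\mathbf S$. A *tree decomposition* of a database is a rooted tree with a *bag* $X_v$ of terms at each node $v$, such that the terms of each fact lie in one bag and the nodes containing any given term are connected.

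**Rules and queries.** A *path atom* $\mathcal A(x,y)$ is given by a nondeterministic word automaton over letters $R$ and $R^-$, with $R$ binary. It holds if some nonempty path from $x$ to $y$ has a label accepted by $\mathcal A$, where $R^-$ traverses $R$ backwards. (Empty paths can be simulated by a fresh relation that linear TGDs make reflexive.) All other atoms are *relational*.

A TGD is a sentence $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the *body* $\varphi$ and *head* $\psi$ are conjunctions of atoms without constants or equality. Its *frontier* $\bar x$ consists of the variables they share. It is *guarded* (class $\mathsf G$) if a body atom contains all body variables, and *frontier-guarded* (class $\mathsf{FG}$) if a body atom contains the frontier. These two classes use relational atoms only. The larger class $\mathsf{FG}^*$ allows path atoms in bodies, and requires only that *any two distinct frontier variables occur together in a relational body atom*.

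We write $\mathsf{UC2RPQ}$ for unions of conjunctive queries (CQs) that may use path atoms besides relational atoms of any arity. Each answer variable must occur in each disjunct. The class $\mathsf{AQ}_0$ consists of the $0$-ary atoms.

**Ontology-mediated queries.** An OMQ is a triple $Q=(\mathbf S,\mathcal O,q(\bar x))$ of a data schema, a finite set of TGDs and a query. For an $\mathbf S$-database $D$ we write $D\models Q(\bar a)$ if $q(\bar a)$ holds in every model $M\supseteq D$ of $\mathcal O$. We use the standard fact that the chase of $D$ is such a model and maps homomorphically into all others. In particular, OMQs are preserved under homomorphisms.

We let $n$ denote the size of $Q$. Its *body width* is the least $w\ge2$ that bounds all arities and, for each rule body and each disjunct of $q$, the number of variables plus the number of path atoms. We assume $w\le n$ and set $k=2w$.

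**Rewritings.** A rewriting of $Q$ is a query over $\mathbf S$ with the same answers as $Q$ on all $\mathbf S$-databases. It may use equality, but no constants or other built-in relations, and its variables range over the active domain. PE-queries are built with $\exists,\wedge,\vee$. The problem $\mathsf{FORew}(\mathsf C,\mathsf Q)$ asks whether a given OMQ from $(\mathsf C,\mathsf Q)$ has an FO-rewriting. We put $\exp_1(m)=2^m$ and $\exp_{i+1}(m)=2^{\exp_i(m)}$.

Rossman [2008] proved that an FO-sentence preserved under homomorphisms between finite structures is equivalent to a UCQ on finite structures. This gives one direction of the following well-known lemma. For the other, take the disjunction of the small databases.

**Lemma 1.** *A Boolean OMQ $Q$ is FO-rewritable iff there is a $b$ such that every database satisfying $Q$ has a subset of at most $b$ facts that satisfies $Q$.*

**Normal form.** We combine all word automata into one, and represent paths from state $s$ to state $t$ by a fresh relation $E_{s,t}$. From now on, path atoms are atoms over these relations. An OMQ is *normal* if its query is a $0$-ary atom $G$ and its ontology consists of

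- all *composition rules* $E_{s,t}(x,y),E_{t,u}(y,z)\to E_{s,u}(x,z)$, and
- *proper* rules, in which any two distinct frontier variables occur together in a relational body atom.

Composition rules do not count towards the body width.

**Lemma 2.** *Every $Q\in(\mathsf{FG}^*,\mathsf{UC2RPQ})$ can be converted in polynomial time into a normal OMQ $Q'$ of the same body width that is FO-rewritable iff $Q$ is. FO- and NDL-rewritings of $Q'$ can be converted in polynomial time into such rewritings of $Q$.*

Until the end of Section 5 we fix a normal OMQ $Q=(\mathbf S,\mathcal O,G)$. A *model* is a model of $\mathcal O$. We write $M^+$ for the closure of $M$ under the composition rules, and call $M$ *closed* if $M=M^+$.

**Pieces and types.** As in work on Datalog rewritings [Bárány et al., 2013], we describe a set $X$ of terms by the fragments of rule bodies that hold around it. A *piece over $X$* is an atom with all arguments in $X$, or a sentence obtained as follows from the body of a proper rule and a nonempty set $U$ of its variables.

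1. Keep the relational atoms that have a variable in $U$, and substitute terms of $X$ for their other variables.
2. A path atom $E_{s,t}(x,y)$ may be kept if $x,y\in U$. If it is not kept, replace it by an atom $E_{s,s'}(x,a)$ if $x\in U$, together with an atom $E_{t',t}(b,y)$ if $y\in U$. Here $a,b\in X$ and $s',t'$ are arbitrary.
3. Quantify $U$ existentially.

The terms in a piece are its *parameters*. There are $n^{O(w)}$ pieces over a set of $O(n)$ terms. For a set $\Phi$ of pieces, $\Phi|_X$ consists of those over $X$.

Let $\mathrm{tp}(M,X)$ be the set of pieces over $X$ that hold in $M$. If $M$ is a model, this set is called a *type over $X$*. For a set $\Phi$ of pieces over $X$, let $\mathrm{cl}_X(\Phi)$ be the intersection of the types over $X$ that contain $\Phi$. It is itself a type, realized in the chase of $\Phi$.

**Lemma 3.** *(a) Let $M_1,M_2$ be models that share only terms of a finite set $Z$, with $\mathrm{tp}(M_1,Z)=\mathrm{tp}(M_2,Z)$. Then $M=(M_1\cup M_2)^+$ is a model, and $\mathrm{tp}(M,X)=\mathrm{tp}(M_1,X)$ whenever $X$ is disjoint from $\mathrm{adom}(M_2)\setminus Z$.*

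*(b) Let each node $v$ of a finite tree decomposition carry a type $\tau_v$ over $X_v$, such that adjacent types agree over the intersection of their bags. Then some model $M$ has $\mathrm{tp}(M,X_v)=\tau_v$ for all $v$.*

**Lemma 4.** *The types over a set of at most $2k$ terms can be computed in time $2^{n^{O(w)}}$.*

**Lemma 5.** *If $D\models Q$, then some database $W\models Q$ maps homomorphically to $D$ and has a tree decomposition with bags of size at most $k$.*

## 3 Semantic Characterization

A finite-domain constraint satisfaction problem (CSP) is FO-definable iff its critical obstructions have bounded diameter [Larose et al., 2007]. Two phenomena prevent a direct transfer of this idea.

*Example.* In Example 2 of Barceló et al. [2018], the minimal witnesses are arbitrarily long fans around one term, so their diameter is bounded although no rewriting exists. On the other hand, $\exists x,y\,(A(x)\wedge B(y))$ is FO-rewritable, yet its two indispensable facts can be arbitrarily far apart. ∎

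We handle the first by disregarding a small set $K$ of terms when measuring distance. We handle the second by working with one type over $K$ at a time. The latter follows the idea of writing the complement of a query as a finite union of CSPs [Feder and Vardi, 1998; Bodirsky et al., 2021].

Let $|K|\le k$. A *$K$-tree* is a finite rooted tree in which each node $v$ has a bag $X_v\supseteq K$ of size at most $2k$ and a set $D_v$ of $\mathbf S$-facts over $X_v$, such that the nodes containing any given term are connected. We call $\bigcup_vD_v$ a *$K$-database*.

A database $D$ *fits* a type $\sigma$ over $K$ if $\mathrm{tp}(M,K)=\sigma$ for some model $M\supseteq D$. Let $F(\sigma)$ be the class of $K$-databases that fit $\sigma$. We call $\sigma$ *negative* if $G\notin\sigma$. It is *maximal* if it is negative and no negative $\sigma'$ over $K$ has $F(\sigma)\subsetneq F(\sigma')$. Thus a $K$-database fails to satisfy $Q$ iff it fits a maximal type.

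A *$\sigma$-conflict of length $m$* consists of a $K$-tree with root $r$, a node $v$, facts $\alpha\in D_r$ and $\beta\in D_v$, and $m$ *selected* nodes on the path from $r$ to $v$, such that:

1. the bags of any two selected nodes intersect in exactly $K$;
2. the database of the tree does not fit $\sigma$;
3. it fits $\sigma$ if we delete $\alpha$ from $D_r$, and also if we instead delete $\beta$ from $D_v$.

**Theorem 6.** *The following are equivalent:*

1. *$Q$ is FO-rewritable.*
2. *There is an $L$ such that, for every $K$ with $|K|\le k$ and every maximal $\sigma$ over $K$, all $\sigma$-conflicts have length at most $L$.*
3. *There is a $d$ such that, whenever $D\models Q$, some $W\models Q$ maps homomorphically to $D$ and has a tree decomposition of height at most $d$ with bags of size at most $k$.*

*Moreover, if (2) holds with $L$, then (3) holds with $d=k!\,(N(L+2))^k$, where $N$ bounds the number of types over any set of at most $k$ terms.*

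For (1) ⇒ (2), we show that fitting a maximal type can be tested by evaluating $Q$ after adding a fixed database. For (2) ⇒ (3), we apply the sunflower lemma to the bags of a long branch, a device also used by Atserias et al. [2006]. The implication (3) ⇒ (1) is Theorem 9 below.

## 4 Tree Automata Approach

**Theorem 7.** *Condition 2 of Theorem 6 can be decided in time $2^{n^{O(w)}}$. If it holds, then it holds with a number $L\le2^{n^{O(w)}}$ computed by the algorithm.*

**Tree encodings.** Every $K$-tree can be made binary by inserting copies of bags without facts. Fix $4k$ *names*, including the terms of $K$. We encode a binary $K$-tree by naming its terms so that $K$ is fixed and distinct terms in equal or adjacent bags get distinct names. To decode, we identify two occurrences of a name if it occurs in all bags between them. The alphabet has size $2^{n^{O(w)}}$.

**Devising automata.** We need small automata both for fitting and for not fitting. Complementing the first would cost an exponential, so the second guesses the order of a derivation instead.

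**Lemma 8.** *For each type $\sigma$ over $K$, one can construct in time $2^{n^{O(w)}}$ nondeterministic tree automata $\mathcal A_\sigma$ and $\mathcal B_\sigma$ that accept the encodings of the $K$-trees whose database fits $\sigma$ and does not fit $\sigma$, respectively.*

Conflicts are then recognized by one copy of $\mathcal B_\sigma$ and two copies of $\mathcal A_\sigma$, and Theorem 7 follows by pumping.

## 5 Constructing Rewritings

A derivation may visit the whole of a shallow witness sequentially. A bound on the height of witnesses therefore does not directly bound the depth of derivations. We instead use a form of the canonical Datalog program of Feder and Vardi [1998], which refutes types in one bottom-up pass.

Let $T$ be the set of types over $\bar x=x_1,\dots,x_k$, with these variables regarded as terms. For $I\subseteq\{1,\dots,k\}$, write $\tau\sim_I\tau'$ if $\tau$ and $\tau'$ agree over $\{x_j\mid j\in I\}$. The program $\Pi_d$ has the following rules, for all $\tau\in T$, all $I$, and superscripts between $0$ and $d$:

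$$
\begin{aligned}
\mathit{Ref}^{\,i}_\tau(\bar x)&\leftarrow\alpha &&\text{(R1)}\\
\mathit{Ref}^{\,i+1}_\tau(\bar x)&\leftarrow\textstyle\bigwedge_{\tau'\sim_I\tau}\mathit{Ref}^{\,i}_{\tau'}(\bar y)&&\text{(R2)}\\
\mathit{Goal}&\leftarrow\textstyle\bigwedge_{\tau'\in T,\ G\notin\tau'}\mathit{Ref}^{\,d}_{\tau'}(\bar x)&&\text{(R3)}
\end{aligned}
$$

In (R1), $\alpha$ is any $\mathbf S$-atom over $\bar x$ with $\alpha\notin\tau$. In (R2), $y_j$ is $x_j$ for $j\in I$ and is fresh otherwise. The rules can be made safe with a predicate that defines the active domain.

**Theorem 9.** *If Condition 3 of Theorem 6 holds with $d$, then $\Pi_d$ agrees with $Q$ on all databases with nonempty active domain. Given such a $d$, an NDL-rewriting and an FO-rewriting of $Q$ can be computed in time polynomial in $d$ and $2^{n^{O(w)}}$.*

## 6 Frontier-Guarded OMQs

We can now state the main result.

**Theorem 10.**

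1. *Given $Q\in(\mathsf{FG}^*,\mathsf{UC2RPQ})$ of size $n$ and body width $w$, one can decide in time $\exp_1(n^{O(w)})$ whether $Q$ is FO-rewritable. If it is, one can compute FO- and NDL-rewritings within the same bound, a PE-rewriting in time $\exp_2(n^{O(w)})$, and a UCQ-rewriting in time $\exp_3(n^{O(w)})$.*
2. *$\mathsf{FORew}(\mathsf{FG}^*,\mathsf{UC2RPQ})$ is 2ExpTime-complete, and in ExpTime for bounded body width. It is 2ExpTime-hard already for a fixed data schema, a fixed guarded ontology and Boolean CQs.*
3. *Worst-case FO-, NDL-, PE- and UCQ-rewritings have 2-, 2-, 3- and 4-fold exponential size, respectively. These sizes are needed for CQs with a fixed guarded ontology, for $(\mathsf{FG},\mathsf{AQ}_0)$ with bounded arity, and for $(\mathsf G,\mathsf{AQ}_0)$. For bounded body width each size drops by one exponential, and this is optimal for $(\mathsf G,\mathsf{AQ}_0)$ with a sufficiently large fixed arity.*

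**Lower bounds.** These follow from the next two theorems. Their ontologies have no existential variables and no path atoms.

**Theorem 11.** *There are a schema $\mathbf S$, a guarded ontology $\mathcal O$ and Boolean CQs $q_n$ with $O(n)$ atoms such that each $Q_n=(\mathbf S,\mathcal O,q_n)$, $n\ge1$, is FO-rewritable and, with $h=2^{2^n}-1$:*

- *every FO-rewriting has quantifier rank at least $h$;*
- *every NDL-rewriting has size at least $\sqrt h$;*
- *every PE-rewriting has size at least $2^h$;*
- *every UCQ-rewriting has at least $2^{2^h}$ disjuncts.*

*Moreover, $Q_n$ is equivalent to an OMQ from $(\mathsf{FG},\mathsf{AQ}_0)$ of bounded arity and size $n^{O(1)}$, to one from $(\mathsf G,\mathsf{AQ}_0)$ of size $n^{O(1)}$, and to one from $(\mathsf G,\mathsf{AQ}_0)$ of bounded arity and size $2^{O(n)}$.*

**Theorem 12.** *There are a schema $\mathbf S$ and a guarded ontology $\mathcal O$ such that it is 2ExpTime-hard to decide, given a Boolean CQ $q$, whether $(\mathbf S,\mathcal O,q)$ is FO-rewritable.*

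Both proofs store exponentially long words at the leaves of binary trees and let the CQ detect copying errors, as in [Björklund et al., 2008; Bienvenu et al., 2016]. The bound on quantifier rank uses parity gadgets in the style of Cai et al. [1992].

**Upper bounds.** By Lemma 2 we may assume that $Q$ is normal. Theorems 6 and 7 decide FO-rewritability. In the positive case they supply $d=k!\,(N(L+2))^k$, which is $2^{n^{O(w)}}$ because $N,L\le2^{n^{O(w)}}$ and $k\le2n$. Theorem 9 gives the NDL- and FO-rewritings. An NDL-program of size $s$ unfolds into a PE-query of size $s^{O(s)}$, and distributing conjunctions over disjunctions yields a UCQ with one more exponential. Since $w\le n$, we have $n^{O(w)}\le2^{O(n\log n)}$. This proves Theorem 10.

## 7 Future Work

Our algorithm is optimal in the number of exponentials, but it enumerates all types and is not meant as a practical procedure. A goal-directed version would be useful. Our lower bounds use a fixed arity greater than two, and we have not settled whether they hold for binary schemas.

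# Appendix

## A Proofs for Section 2

A *match* of a body or piece is a homomorphism that fixes its parameters.

### A.1 Proof of Lemma 2

For each answer variable $x_i$, add a fresh unary relation $A_i$ to the data schema and the atom $A_i(x_i)$ to each disjunct. Turn each resulting disjunct into a rule with head $G$, for a fresh $G$. By the chase, a database satisfies the new OMQ iff its $\mathbf S$-part has an answer $\bar a$ to $Q$ such that all facts $A_i(a_i)$ are present.

If $\varphi(\bar x)$ rewrites $Q$, then $\exists\bar x\,(\bigwedge_iA_i(x_i)\wedge\varphi)$, relativized to the terms of $\mathbf S$-facts, rewrites the new OMQ. Conversely, in a rewriting of the new OMQ, rename the variables apart from $\bar x$ and replace each $A_i(y)$ by $y=x_i$. For NDL, also add $\bar x$ as arguments to all intensional predicates. The result holds for $\bar a$ in $D$ iff the rewriting holds in $D\cup\{A_i(a_i)\}_i$, that is, iff $D\models Q(\bar a)$.

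Next, give each word automaton one initial state $s$, one final state $t$ and no $\varepsilon$-transitions, and replace its atom by $E_{s,t}$. Add the composition rules. For each transition $(s,R,t)$ add $R(x,y)\to E_{s,t}(x,y)$, and for each $(s,R^-,t)$ add $R(y,x)\to E_{s,t}(x,y)$.

An old model becomes a new one by interpreting each $E_{s,t}$ as the corresponding path relation. In a new model, $E_{s,t}$ contains that relation. Since the old path atoms occur only in bodies, its reduct is an old model. Hence the answers are unchanged. ∎

### A.2 Proof of Lemma 3

We first show how to move a match across a small set of terms.

**Lemma 13.** *Let $M_1,M_2$ be closed instances that share only terms of $Z$, with $\mathrm{tp}(M_2,Z)\subseteq\mathrm{tp}(M_1,Z)$. Put $Y=\mathrm{adom}(M_2)\setminus Z$. Let $p$ be the body of a proper rule, or a piece without parameters in $Y$. For every match $g$ of $p$ in $(M_1\cup M_2)^+$, there is a match in $M_1$ that agrees with $g$ outside $U=g^{-1}(Y)$.*

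*Proof.* An atom of $M_2$ without terms of $Y$ is a piece over $Z$, and so lies in $M_1$.

Each path atom in the image of $p$ is the composition of a chain of path atoms from $M_1\cup M_2$, which we call *links*. Both instances are closed, so we can merge consecutive links from the same instance. The inner terms of the chain then lie in $Z$, and terms of $Y$ occur only at its two ends.

Collect the relational atoms of $p$ with a variable in $U$, and the links with an end in $Y$. In them, retain the variables of $U$ in their original positions, and use the image terms elsewhere. The images of these atoms lie in $M_2$, so all the latter terms lie in $Z$.

If $U\ne\emptyset$, the result is a piece $p'$ over $Z$. This is also true when $p$ is itself a piece: the first link for an atom $E_{s,s'}(x,a)$ with $x\in U$ has the form $E_{s,s''}(x,a')$ with $a'\in Z$, and similarly for last links.

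The piece $p'$ holds in $M_2$, hence in $M_1$. Redefine $g$ on $U$ by a match of $p'$ in $M_1$. Now all relational atoms and all links lie in $M_1$. As $M_1$ is closed, we have a match of $p$. ∎

For Lemma 3(a), the claim about types is immediate from Lemma 13. Consider a match in $M$ of the body of a proper rule. No relational atom contains terms from both $\mathrm{adom}(M_1)\setminus Z$ and $\mathrm{adom}(M_2)\setminus Z$. So the image of the frontier avoids one of these sets, say the second. Lemma 13 gives a match in $M_1$ that is unchanged on the frontier, and the head is satisfied in $M_1$.

For (b), realize each $\tau_v$ in a model whose terms outside $X_v$ are fresh. Add these models one at a time, from the root downwards. At each step apply (a), with $Z$ the intersection of the new bag and its parent's bag. By (a) and its symmetric version, the types over all bags are preserved. ∎

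### A.3 Proof of Lemma 4

We use type elimination. Let $\ell=\max(n,2k)$, which bounds the number of variables and parameters in a head or piece. Fix a pool of $2\ell$ terms. For a set $\tau$ of pieces, obtain $C_\tau$ by replacing the variables of each piece by fresh terms, taking all resulting atoms, and closing under composition.

A *candidate* is a pair $(X,\tau)$, where $X$ consists of at most $\ell$ pool terms and $\mathrm{tp}(C_\tau,X)=\tau$. Its *demands* are the pieces in $\tau$ and, for every match in $C_\tau$ of a proper body that sends the frontier into $X$, the corresponding instance of the head. A demand with parameter set $Z$ is *met* by $(X',\tau')$ if $X\cap X'=Z$, $\tau|_Z=\tau'|_Z$, and the atoms in $\tau'$ satisfy the demand.

Repeatedly delete candidates with a demand that no remaining candidate meets. There are $2^{n^{O(w)}}$ pairs to consider. Each $C_\tau$ has size $n^{O(w)}$, and all matches can be enumerated in time $2^{n^{O(1)}}$. The total time is $2^{n^{O(w)}}$. We claim that the survivors are exactly the types.

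Let $\tau=\mathrm{tp}(M,X)$ for a model $M$. Then $C_\tau$ maps to $M$ fixing $X$. So $(X,\tau)$ is a candidate, and its demands hold in $M$. Given a demand, take the type of $M$ over the terms of one of its matches, and rename the terms outside $Z$ to pool terms outside $X$. This is a type that meets the demand. Hence no type is ever deleted.

Conversely, start from a survivor and build a possibly infinite tree of renamed survivors $(X_v,\tau_v)$. For each demand of a node, add a child that meets it, using fresh terms outside $Z$. Let $M$ be the closure under composition of the set of all atoms in the $\tau_v$. All demands hold in $M$.

Let $g$ be a match in $M$ of a proper body or of a piece over $X_v$. It is a match in $(\bigcup_uC_{\tau_u})^+$, where $u$ ranges over some finite subtree containing $v$. View that subtree as unrooted, and remove leaves other than $v$ one at a time. Lemma 13 applies at each step, with $Z$ the intersection of the bags of the leaf and its neighbor. We obtain a match in $C_{\tau_v}$ that agrees with $g$ on the variables sent into $X_v$.

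For pieces, this shows $\mathrm{tp}(M,X_v)=\tau_v$. For bodies, any two terms in the image of the frontier share a bag. By the Helly property of subtrees, the whole image lies in one bag $X_v$. The instance of the head is then a demand of $v$, and so holds in $M$. Thus $M$ is a model. ∎

### A.4 Proof of Lemma 5

Let $X$ range over subsets of $\mathrm{adom}(D)$ of size at most $k$. Let $P$ be the least set of pieces that contains $D$ and satisfies $\mathrm{cl}_X(P|_X)\subseteq P$ for all $X$. Each $P|_X$ is a type. Realize it in a model $M_X$ whose terms outside $X$ are fresh, and call those terms *private*. Put $M=(\bigcup_XM_X)^+\supseteq D$.

We claim that $M$ is a model. Let $g$ be a match of a proper body in $M$. If the image of the frontier contains a private term of some $M_X$, then it lies in $\mathrm{adom}(M_X)$, and we fix this $X$. Otherwise, let $X$ be the image of the frontier.

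Write the image of each path atom as a chain of links, as in Lemma 13, with inner terms in $\mathrm{adom}(D)$. Links without private terms lie in $P$. Since $k\ge3$, the set $P$ is closed under composition, so we can merge those links. At most two inner terms remain in each chain. Let $Z$ consist of these inner terms and the terms of $D$ in the image of $g$. Then $|Z|\le2w=k$. Let $M'$ be a copy of $M_Z$ with fresh private terms.

For each $X'\ne X$, the variables sent to private terms of $M_{X'}$, if any, determine a piece over $X'\cap Z$, as in Lemma 13. This piece holds in $M_{X'}$, so it lies in $P$ and holds in $M'$. Remap these variables into $M'$. Every other relational atom or link either lies in $M_X$, or is an atom of $P$ over $Z$ and lies in $M'$.

We now have a match in $(M_X\cup M')^+$ that is unchanged on the frontier. The two models share only terms of $X\cap Z$ and have the same type over that set. Lemma 13 moves the match into $M_X$, again fixing the frontier. The head is satisfied there, which proves the claim.

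Since $D\models Q$, we have $G\in M$, and so $G\in P$. By induction on the generation of $P$, we assign to each $p\in P$ a database $W_p$ such that:

- $W_p$ and $\mathcal O$ entail $p$;
- $W_p$ maps to $D$ fixing the parameters of $p$;
- $W_p$ has a decomposition with bags of size at most $k$ whose root bag contains those parameters.

For $p\in D$, take $\{p\}$. Suppose $p\in\mathrm{cl}_X(\Phi)$, where $\Phi$ consists of earlier pieces over $X$. In each $W_{p'}$ with $p'\in\Phi$, make all terms except the parameters of $p'$ fresh. Take the union, and attach the decompositions below a new root with bag $X$. Finally, put $W=W_G$. ∎

## B Proofs for Section 3

The class $F(\sigma)$ is closed under subsets and under renamings that fix $K$. By Lemma 3(a) it also has the following property:

> (∗) If $D_1,D_2\in F(\sigma)$ share only terms of $K$, then $D_1\cup D_2\in F(\sigma)$.

*Proof of Theorem 6, (1) ⇒ (2).* Let $b\ge1$ be as in Lemma 1, and let $\sigma$ be maximal over $K$. For each negative $\sigma'$ with $F(\sigma)\not\subseteq F(\sigma')$, choose a database in $F(\sigma)\setminus F(\sigma')$. Make these disjoint outside $K$, and let $D_\sigma$ be their union. By (∗), $D_\sigma$ fits $\sigma$. If it fits a negative $\sigma'$, then $F(\sigma)\subseteq F(\sigma')$ by construction, and equality holds by maximality.

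Hence, for every $K$-database $D$ that shares only terms of $K$ with $D_\sigma$,
$$D\text{ fits }\sigma\iff D\cup D_\sigma\not\models Q .$$
The forward direction is (∗). For the converse, the union fits some negative $\sigma'$, so $D\in F(\sigma')=F(\sigma)$.

By Lemma 1, every $K$-database that does not fit $\sigma$ therefore has a subset of at most $b$ facts that does not fit $\sigma$. Given a $\sigma$-conflict, take a minimal such subset $D'$ of its database. It contains $\alpha$ and $\beta$. By the definition of a conflict, $\alpha$ occurs only at $r$ and $\beta$ only at $v$. If $\alpha=\beta$, then $r=v$ and the length is at most one.

Otherwise, by (∗) and minimality, $D'$ cannot be split into two nonempty parts that share only terms of $K$. So there are facts $\alpha=f_1,\dots,f_j=\beta$ in $D'$, with $j\le b$, such that $f_i$ and $f_{i+1}$ share a term $c_i\notin K$. The nodes that contain some $c_i$ form a connected set that includes $r$ and $v$. Every selected node thus contains some $c_i$, and no two contain the same one. The length is at most $b$.

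*(2) ⇒ (3).* Take $W$ from Lemma 5, and delete facts until it is minimal with $W\models Q$. Restrict the bags to $\mathrm{adom}(W)$. Contract every edge at which one bag contains the other. Afterwards no bag is contained in any other bag.

Put $\rho=N(L+2)$, and suppose that a branch has more than $k!\,\rho^k$ nodes. The sunflower lemma [Erdős and Rado, 1960] states that among more than $k!\,\rho^k$ distinct sets of size at most $k$, there are $\rho+1$ whose pairwise intersections are all equal. We obtain nodes $v_0,\dots,v_\rho$, in this order on the branch, whose bags pairwise intersect in one set $K$. Each $X_{v_i}\setminus K$ contains a term of $W$.

Adding $K$ to all bags shows that $W$ is a $K$-database. It fits no negative type. For each maximal $\sigma$ over $K$, choose a minimal $W_\sigma\subseteq W$ that does not fit $\sigma$. The union of these at most $N$ sets fits no maximal type, so it satisfies $Q$. By minimality it equals $W$. Consequently, some $W_\sigma$ has a term in $X_{v_i}\setminus K$ for at least $L+3$ indices $i$.

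Let $i<j$ be the first and last such indices. Choose $\alpha,\beta\in W_\sigma$ containing terms $c\in X_{v_i}\setminus K$ and $c'\in X_{v_j}\setminus K$, respectively. Place each fact of $W_\sigma$ at exactly one node whose bag contains it.

For $i<l<j$, the node $v_l$ separates $v_i$ from $v_j$ and contains neither $c$ nor $c'$. By connectedness, it also separates the node of $\alpha$ from the node of $\beta$. Add $K$ to all bags, root the tree at the node of $\alpha$, and select these $v_l$. By minimality of $W_\sigma$, this is a $\sigma$-conflict of length at least $L+1$, a contradiction.

*(3) ⇒ (1)* is proved in Appendix D. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 8

The automaton $\mathcal A_\sigma$ guesses at each node a type $\tau_v\supseteq D_v$ over $X_v$ with $\tau_v|_K=\sigma$. It checks that adjacent types agree over the intersection of their bags. Correctness follows from Lemma 3(b).

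The automaton $\mathcal B_\sigma$ guesses at each node a repetition-free list $\lambda_v$ of pieces over $X_v$, and a subset $J_v$ of its entries. Call an entry $p$ *justified at $v$* if
$$p\in\mathrm{cl}_{X_v}\bigl(\sigma\cup D_v\cup\{p'\mid p'\text{ precedes }p\text{ in }\lambda_v\}\bigr).$$
It checks the following.

1. Adjacent lists have the same sublist of pieces over the intersection of their bags.
2. Each $p\in J_v$ is justified at $v$, or lies in $J_u$ for a child $u$.
3. Each entry of $\lambda_v$ outside $J_v$ is over the bag of the parent of $v$. At the root, all entries lie in $J_v$.
4. The root list contains a piece over $K$ that is not in $\sigma$.

There are $2^{n^{O(w)}}$ choices of bag, list and subset. By Lemma 4, both automata can be built in the stated time.

Suppose the checks succeed. By (1), the nodes that list a given piece are connected. By (1) and (3), the piece lies in $J_v$ at the topmost of them. By (2), it is justified somewhere.

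The lists have a common linear extension. Indeed, add the nodes from the root downwards. Each new list shares with the earlier ones only entries of its parent's list, in the same order. Two linear orders that agree on their common elements have a common extension.

If a model $M$ contained the database and had $\mathrm{tp}(M,K)=\sigma$, then all listed pieces would hold in $M$, by induction along this order. This contradicts (4).

Conversely, suppose the database does not fit $\sigma$. Start with an empty list $P$. As long as possible, choose a node $v$ and append a new piece from $\mathrm{cl}_{X_v}(\sigma\cup D_v\cup P|_{X_v})$. At the end, each $P|_{X_v}$ is a type containing $\sigma\cup D_v$. By Lemma 3(b), $P|_K\ne\sigma$.

Let $\lambda_v$ be the sublist $P|_{X_v}$. Let $J_v$ consist of its entries that were appended for a node in the subtree of $v$. Then (1) and (4) hold, and (2) and (3) follow from connectedness. ∎

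### C.2 Proof of Theorem 7

Up to renaming, there are $k+1$ choices of $K$. We have $F(\sigma)\subseteq F(\sigma')$ iff $\mathcal A_\sigma$ and $\mathcal B_{\sigma'}$ accept no common tree. Emptiness of nondeterministic tree automata is decidable in polynomial time, so we can compute the maximal types.

For each maximal $\sigma$, we build an automaton $\mathcal C_\sigma$ for $\sigma$-conflicts. Its inputs are encodings annotated with $\alpha$, $\beta$, the path from the root to $v$, and the selected nodes. It checks that the annotation is well formed. It runs $\mathcal B_\sigma$ on the tree, and $\mathcal A_\sigma$ on each of the two trees obtained by deleting one of the marked facts.

Along the path, it also remembers the names that have occurred in every bag since the previous selected node. At the next selected node it checks that this set is $K$. By connectedness, checking consecutive selected nodes suffices.

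Let $L\le2^{n^{O(w)}}$ be the largest number of states of any $\mathcal C_\sigma$. If an accepted tree has more than $L$ selected nodes, then two of them carry the same state in an accepting run. Repeating the part of the tree between them yields conflicts of unbounded length. Thus Condition 2 holds iff no $\mathcal C_\sigma$ accepts a tree with more than $L$ selected nodes. This is an emptiness test for the product of $\mathcal C_\sigma$ with a counter up to $L+1$. ∎

## D Proofs for Section 5

*Proof of Theorem 9.*

*Soundness.* Let $M\supseteq D$ be a model without $G$. For $\bar a\in\mathrm{adom}(D)^k$, let $\tau_{\bar a}$ be the set of pieces over $\bar x$ that hold in $M$ under $\bar x\mapsto\bar a$. The chase of $\tau_{\bar a}$ maps to $M$ in accordance with this assignment. So $\tau_{\bar a}$ is a type, even if $\bar a$ has repetitions.

If $\bar a$ and $\bar b$ agree on the positions in $I$, then $\tau_{\bar a}\sim_I\tau_{\bar b}$. By induction on $i$, the fact $\mathit{Ref}^{\,i}_{\tau_{\bar a}}(\bar a)$ is never derived. Since $G\notin\tau_{\bar a}$ for all $\bar a$, neither is $\mathit{Goal}$.

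*Completeness.* Let $D\models Q$ with $\mathrm{adom}(D)\neq\emptyset$. Take $W$, its decomposition and a homomorphism $g\colon W\to D$ from Condition 3. We may assume that the bags contain only terms of $W$. Color these terms with $1,\dots,k$, from the root downwards, so that the colors in each bag are distinct. Let $\bar a_v$ have $g(c)$ in position $j$ if $c\in X_v$ has color $j$, and arbitrary terms of $D$ in the unused positions. Through the coloring, every $\tau\in T$ induces a type over $X_v$.

We show the following by induction on the height of the subtree of $v$. Suppose that this height is at most $i\le d$ and that $\mathit{Ref}^{\,i}_\tau(\bar a_v)$ is not derived. Then the subtree has a labeling as in Lemma 3(b), with the type induced by $\tau$ at $v$, in which each type contains the facts of $W$ over its bag.

Since (R1) does not apply, the type induced by $\tau$ contains the facts of $W$ over $X_v$. For a child $u$, let $I$ be the set of colors of $X_u\cap X_v$. Since (R2) does not apply, there is a $\tau'\sim_I\tau$ for which $\mathit{Ref}^{\,i-1}_{\tau'}(\bar a_u)$ is not derived. The induction hypothesis labels the subtree of $u$.

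If $\mathit{Goal}$ were not derived, we could apply this at the root with a type that omits $G$. Lemma 3(b) would give a model that contains $W$ but not $G$, contradicting $W\models Q$.

*Small databases.* Up to renaming, at most $2^{|\mathbf S|}$ databases have at most one term. Lemma 4 tells us which of them satisfy $Q$. Let $\theta$ be the disjunction of those, read as Boolean CQs. Adding its disjuncts to $\Pi_d$ as rules for $\mathit{Goal}$ gives the NDL-rewriting.

*The FO-rewriting.* We use the standard method of sharing subformulas through a universal quantifier; see [Avigad, 2003]. Encode the types in $T$ by distinct bit strings of equal length. Using variables $z,o$ for the two bits, let $\mathit{code}_\tau(\bar c)$ be the conjunction of equalities stating that $\bar c$ encodes $\tau$.

Let $\mathit{step}(\bar c,\bar x,\bar c',\bar y)$ be the disjunction, over all $I$ and all $\tau\sim_I\tau'$, of
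$$\mathit{code}_\tau(\bar c)\wedge\mathit{code}_{\tau'}(\bar c')\wedge\bigwedge_{j\in I}x_j=y_j\wedge\bigwedge_{j\notin I}x_j\ne y_j .$$
Let $\varphi_0(\bar c,\bar x)$ be the disjunction of $\mathit{code}_\tau(\bar c)\wedge\alpha$ over all pairs $\tau,\alpha$ in (R1), and put
$$\varphi_{i+1}(\bar c,\bar x)=\varphi_0(\bar c,\bar x)\vee\exists\bar y\,\forall\bar c'\,\bigl(\mathit{step}(\bar c,\bar x,\bar c',\bar y)\to\varphi_i(\bar c',\bar y)\bigr).$$

If (R2) applies to two tuples with some $I$, it also applies with the set of all positions on which they agree, since enlarging $I$ only removes conjuncts. So, for $z\ne o$ and $\bar c$ encoding $\tau$, the formula $\varphi_i$ defines $\mathit{Ref}^{\,i}_\tau$. Therefore
$$\theta\vee\exists z,o,\bar x\,\Bigl(z\ne o\wedge\forall\bar c\,\bigl(\textstyle\bigvee_{G\notin\tau}\mathit{code}_\tau(\bar c)\to\varphi_d(\bar c,\bar x)\bigr)\Bigr)$$
is a rewriting. The formula $\varphi_{i+1}$ has only one recursive occurrence of $\varphi_i$, which gives the time bound. ∎

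## E Proofs for Section 6

### E.1 A common construction

Fix a finite alphabet $\Gamma$ and regular languages $\mathit{Ax},\mathit{Step},\mathit{Start}$ over $\Gamma^3$. We read their words as triples $(s_0,s_1,s_2)$ of equally long words over $\Gamma$. Let $\eta$ be a morphism into a finite monoid that recognizes all three languages.

The *modes* are $\mathsf{sh}$, $\mathsf{in}$, and the pairs $(j,\gamma)$ with $j\in\{1,2\}$ and $\gamma\in\Gamma$. To avoid constants, we treat $0,1,\bot$ and the modes as variables. They form a tuple $\bar c$ of fixed length, which is silently prefixed to the arguments of every atom below, except $G$. In the databases that we construct, $\bar c$ is one tuple of distinct fresh terms.

The data schema consists of $\mathit{Node}$, $\mathit{Cell}_{\bar\gamma}$ for $\bar\gamma\in\Gamma^3$, $\mathit{Gate}$, $\mathit{Init}_0$, $\mathit{Init}_1$, $\mathit{Out}$, $\mathit{Root}$ and $R$. The *local rules* are the following, for all $b\in\{0,1\}$, $j\in\{1,2\}$, $\gamma\in\Gamma$ and $\bar\gamma=(\gamma_0,\gamma_1,\gamma_2)$:

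$$
\begin{aligned}
\mathit{Node}(x,x_0,x_1)&\to \mathit{Edge}(x,x_b,b),\ \mathit{Hit}(x,\mathsf{sh}),\ \mathit{Hit}'(x,\mathsf{sh})\\
\mathit{Cell}_{\bar\gamma}(x)&\to \mathit{Edge}(x,\bot,b),\ \mathit{Edge}(\bot,\bot,b),\ \mathit{Hit}(\bot,\mathsf{sh}),\ \mathit{Hit}'(\bot,\mathsf{sh})\\
\mathit{Cell}_{\bar\gamma}(x)&\to \mathit{Hit}(x,(j,\gamma_j))\\
\mathit{Cell}_{\bar\gamma}(x)&\to \mathit{Hit}'(x,(j,\gamma))\qquad\text{if }\gamma\ne\gamma_0\\
\mathit{Gate}(x,y_1,y_2)&\to \mathit{Cmp}(x,x,\mathsf{sh}),\ \mathit{Cmp}(x,y_j,(j,\gamma))\\
\mathit{Init}_b(x)&\to \mathit{Cmp}(x,x,\mathsf{sh}).
\end{aligned}
$$

The remaining rules, for all monoid elements $e,f,f'$, are:

$$
\begin{aligned}
\mathit{Cell}_{\bar\gamma}(x)&\to V_{\eta(\bar\gamma)}(x)\\
\mathit{Node}(x,x_0,x_1),V_e(x_0),V_f(x_1)&\to V_{ef}(x)\\
\mathit{Init}_b(x),V_e(x)&\to \mathit{Good}_e(x)&&\text{if }e\in\eta(\mathit{Ax})\\
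\mathit{Gate}(x,y_1,y_2),V_e(x),\mathit{Good}_f(y_1),\mathit{Good}_{f'}(y_2)&\to \mathit{Good}_e(x)&&\text{if }e\in\eta(\mathit{Step}),
\end{aligned}
$$

and the *final rule*
$$\mathit{Acc}(x)\to\mathit{Cmp}(x,x,x),\ \mathit{Edge}(x,x,x),\ \mathit{Hit}(x,x),\ \mathit{Hit}'(x,x).$$
Rules that derive $\mathit{Acc}$ are added below. All rules are guarded and independent of $n$.

The query $q_n$ is the existential closure of
$$\mathit{Cmp}(x_0,y_0,\mu)\wedge\bigwedge_{i=1}^n\bigl(\mathit{Edge}(x_{i-1},x_i,a_i)\wedge\mathit{Edge}(y_{i-1},y_i,a_i)\bigr)\wedge\mathit{Hit}(x_n,\mu)\wedge\mathit{Hit}'(y_n,\mu).$$

Call a database *clean* if the query has no match after applying the local rules alone. Being unclean is preserved under homomorphisms and is witnessed by $O(n)$ facts. A database satisfies the OMQ iff it is unclean or some $\mathit{Acc}$-fact is derived.

A database is *tidy* if it is built as follows. Take disjoint complete binary trees of depth $n$, made of $\mathit{Node}$-facts, with one $\mathit{Cell}$-fact per leaf. Their roots are called *positions*. The leaves below a position $x$ spell a triple $(s_0(x),s_1(x),s_2(x))$. Add any $\mathit{Init}$- and $\mathit{Out}$-facts on positions, and any facts $\mathit{Gate}(x,y_1,y_2)$ on positions with $s_j(x)=s_0(y_j)$ for $j=1,2$.

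**Lemma 14.** *(a) Tidy databases are clean.*

*(b) Consider a derivation tree of a $\mathit{Good}$-fact from a clean database. At each application of a $\mathit{Good}$-rule, the derivation of $V_e(x)$ is a complete binary tree of depth $n$. It spells a triple $(s_0,s_1,s_2)$ with image $e$, which lies in $\mathit{Ax}$ or $\mathit{Step}$ according to the rule. In the latter case, $s_j$ is the first word of the triple used for $y_j$.*

*Proof.* (a) In a match, $x_0$ and $y_0$ are positions. So $x_n$ and $y_n$ are their leaves with the common address $a_1\cdots a_n$. The mode $\mathsf{sh}$ is impossible at a leaf. The mode $(j,\gamma)$ would mean that $s_j(x_0)$ and $s_0(y_0)$ differ at this address.

(b) If the tree is not complete of depth $n$, it has an inner node at depth $n$ or a leaf at smaller depth. Follow the path to that node, continuing through $\bot$ in the second case. This gives a match with $\mu=\mathsf{sh}$ and $x_i=y_i$. So the tree is complete, and its word has image $e$ by the rules for $V$. If $s_j$ had a letter $\gamma$ at an address where the first word for $y_j$ has another letter, we would get a match with $\mu=(j,\gamma)$. Neither argument requires the entries of $\bar c$ to be distinct. ∎

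### E.2 Proof of Theorem 11

Let $\Gamma$ consist of two digits, and read words as binary numbers. Let $\mathit{Ax}$ contain all triples, and let $\mathit{Step}$ contain those with $s_0>s_1$ and $s_0>s_2$. The language $\mathit{Start}$ is not used. Add the rules $\mathit{Good}_e(x),\mathit{Out}(x)\to\mathit{Acc}(x)$.

*Rewritability.* In a clean database, Lemma 14(b) shows that $s_0\le h$ and that $s_0$ strictly decreases along each branch of a derivation. So derivations have bounded size. Unclean databases also have small witnesses. By Lemma 1, $Q_n$ is FO-rewritable.

Let $\mathcal T$ be the complete binary tree of height $h$, and write $v_1,v_2$ for the children of $v$. Below, a position for a node of height $i>0$ spells $(i,i-1,i-1)$, and a position for a leaf spells $(0,0,0)$.

*PE and NDL.* For a map $f$ from the leaves of $\mathcal T$ to $\{0,1\}$, let $W_f$ be the tidy database with one position per node. It has $\mathit{Gate}(v,v_1,v_2)$ at inner nodes, $\mathit{Init}_{f(v)}(v)$ at leaves, and $\mathit{Out}$ at the root. Then $W_f\models Q_n$. Its subsets are clean, so every subset that satisfies $Q_n$ contains all $2^h$ $\mathit{Init}$-facts.

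A PE-sentence of size $s$ that holds in a database holds in a subset of at most $s$ facts: keep at most one fact per atom and one per quantifier. Hence $s\ge2^h$. An NDL-program of size $s$ has derivations of depth and branching at most $s$, so it needs at most $s^s\le2^{s^2}$ facts. Hence $s\ge\sqrt h$.

*UCQ.* Suppose one disjunct of a rewriting holds in both $W_f$ and $W_g$, where $f\ne g$. Then it holds in their direct product. The product maps to $W_f$, so it is clean. Its only $\mathit{Out}$-fact is at the pair of roots. Its only $\mathit{Gate}$-fact at $(v,v)$ leads to $(v_1,v_1)$ and $(v_2,v_2)$. At a leaf $v$ with $f(v)\ne g(v)$, the pair $(v,v)$ has no $\mathit{Init}$- or $\mathit{Gate}$-fact. So $\mathit{Acc}$ is not derived, a contradiction. Each of the $2^{2^h}$ maps therefore needs its own disjunct.

*FO.* For $b\in\{0,1\}$, let $D_b$ be the tidy database with two positions $v^0,v^1$ for each node $v$ of $\mathcal T$, and with the facts

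- $\mathit{Gate}(v^{i\oplus j},v_1^i,v_2^j)$ for inner nodes $v$ and $i,j\in\{0,1\}$;
- $\mathit{Init}_0(v^0)$ for leaves $v$;
- $\mathit{Out}(r^b)$ for the root $r$.

$\mathit{Good}$-facts are derived exactly at the positions $v^0$. Thus $D_0\models Q_n$ and $D_1\not\models Q_n$.

A term *belongs to* $v$ if it lies in the $\mathit{Node}$-tree of $v^0$ or $v^1$. For an inner node $t$, let $\pi_t$ exchange these two trees for every $v$ on the path from $r$ to $t$, inclusive, and fix all other terms. At each proper ancestor of $t$, it flips the node and exactly one child, which preserves the $\mathit{Gate}$-facts. Hence $\pi_t$ carries the facts of $D_0$ exactly onto those of $D_1$, apart from the $\mathit{Gate}$-facts at $t$. It is therefore a partial isomorphism on every set that has no term belonging to a proper descendant of $t$.

In the Ehrenfeucht–Fraïssé game, Duplicator maintains a node $t$, initially $r$. All moves so far agree with $\pi_t$, and no chosen term belongs to a proper descendant of $t$. If Spoiler picks a term belonging to a proper descendant $u$ of $t$, she first moves $t$ to the child whose subtree does not contain $u$. This changes $\pi_t$ only on terms that have not been chosen. In all cases she answers according to the involution $\pi_t$.

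After $h-1$ rounds, $t$ is still an inner node. So no sentence of quantifier rank below $h$ distinguishes $D_0$ from $D_1$.

*Atomic queries.* Adding $q_n\to G$ gives the OMQ from $(\mathsf{FG},\mathsf{AQ}_0)$. For the guarded versions, replace the final rule by $\mathit{Acc}(x)\to G$. Evaluate $q_n$ by the following rules, for all modes $\mu$, bits $b$ and $1\le i\le n$:

$$
\begin{aligned}
\mathit{Hit}(x,\mu)&\to F_{\mu,n}(x)\\
\mathit{Edge}(x,y,b),F_{\mu,i}(y,a_{i+1},\dots,a_n)&\to F_{\mu,i-1}(x,b,a_{i+1},\dots,a_n)\\
\mathit{Cmp}(x,y,\mu),F_{\mu,0}(x,\bar a),F'_{\mu,0}(y,\bar a)&\to G.
\end{aligned}
$$

The relations $F'_{\mu,i}$ are defined in the same way from $\mathit{Hit}'$. The local rules put only modes and bits in the last arguments of $\mathit{Cmp}$ and $\mathit{Edge}$, respectively. So this OMQ is equivalent to $Q_n$.

There are two ways to make it guarded. The first adds a guard $H(x,y,a_1,\dots,a_n)$ to the last two kinds of rules. Linear rules derive $H(x,y,0,\dots,0)$ from $\mathit{Edge}(x,y,z)$ and from $\mathit{Cmp}(x,y,z)$, and $n$ further linear rules each set one $a_i$ to $1$. Then $H$ holds for all bit strings, and the size is polynomial.

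The second substitutes all bit strings for the $a_i$ and moves them into the names of the relations $F_{\mu,i}$ and $F'_{\mu,i}$. Then $\mathit{Edge}$ and $\mathit{Cmp}$ are guards, the arity is bounded, and the size is $2^{O(n)}$. ∎

### E.3 Proof of Theorem 12

Alternating exponential space equals 2ExpTime [Chandra et al., 1981]. By padding, some 2ExpTime-hard language $A\subseteq\{0,1\}^+$ is accepted in alternating space $2^n$. For $u\in\{0,1\}^n$, let $t_u$ be the tape with $2^n$ cells that has $\#$ in the cell with binary address $u$ and blanks elsewhere.

There is a fixed alternating machine that never leaves its input tape and accepts $t_u$ iff $u\in A$. It recovers $n$ and $u$ by counting on a spare track, and then simulates the machine for $A$. We assume binary branching, and write its configurations as words over $\Gamma$ with one letter per cell.

Define three regular languages of triples $(s_0,s_1,s_2)$:

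- $\mathit{Ax}$: $s_0$ is an accepting configuration.
- $\mathit{Step}$: $s_0$ is universal with successors $s_1,s_2$, or $s_0$ is existential and $s_1=s_2$ is a successor.
- $\mathit{Start}$: $s_0$ is an initial configuration with exactly one $\#$ and blanks elsewhere.

Extend the local rules of Section E.1 by
$$\mathit{Root}(x)\to\mathit{Cmp}(x,x,\mathsf{in}),\ B_0(\mathsf{in},0),\ B_1(\mathsf{in},1)$$
and by $\mathit{Cell}_{\bar\gamma}(x)\to\mathit{Hit}(x,\mathsf{in}),\mathit{Hit}'(x,\mathsf{in})$ whenever $\gamma_0$ does not carry $\#$. Let the local rules for $\mathit{Gate}$ and $\mathit{Init}$ also derive $B_b(\mu,b')$ for all bits $b,b'$ and all modes $\mu\ne\mathsf{in}$. Let the final rule also derive $B_0(x,x)$ and $B_1(x,x)$. Finally, add

$$
\begin{aligned}
\mathit{Root}(x),\mathit{Good}_e(x)&\to\mathit{Reach}(x)\qquad\text{if }e\in\eta(\mathit{Start})\\
R(x,y),\mathit{Reach}(x)&\to\mathit{Reach}(y)\\
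\mathit{Reach}(x),\mathit{Out}(x)&\to\mathit{Acc}(x).
\end{aligned}
$$

This ontology is guarded and does not depend on $u$. Obtain $q_u$ from $q_n$ by adding the atoms $B_{u_i}(\mu,a_i)$ for $1\le i\le n$, and define cleanness with respect to $q_u$.

The new atoms do not restrict the matches used in Lemma 14, so that lemma remains valid. In mode $\mathsf{in}$, they select the address $u$. Hence, in a clean database, a triple used to derive a $\mathit{Good}$-fact at a $\mathit{Root}$-term has $\#$ in cell $u$ of its first word.

Suppose $u\notin A$. By Lemma 14(b), a derivation of $\mathit{Reach}$ from a clean database would yield an accepting computation tree on $t_u$. So the OMQ holds exactly in the unclean databases, and it is FO-rewritable by Lemma 1.

Suppose $u\in A$. Represent a finite accepting computation tree on $t_u$ by a tidy database without $\mathit{Out}$-facts. Add $\mathit{Root}$ at the initial configuration, and a fresh $R$-path of length $\ell$ from there to an $\mathit{Out}$-fact. The result is clean, because cell $u$ carries $\#$. It satisfies the OMQ, and every subset that does so contains all $\ell$ $R$-facts. As $\ell$ is arbitrary, the OMQ is not FO-rewritable, by Lemma 1.

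Since 2ExpTime is closed under complement, the theorem follows. ∎
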